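\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{{\mathbf E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\Bin}{{\rm Bin}}
\newcommand{\Poi}{{\rm Poi}}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\bf A short proof of the replica symmetric formula\\[2mm]
for the diluted perceptron}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give an elementary proof of the replica symmetric formula, with an
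error of order $1/N$, for the diluted perceptron of
M\'arquez-Carreras, Rovira and Tindel. A single induction on
conditional magnetizations shows that the spins decouple and
identifies their law. It requires less than the original high
temperature assumptions. We also correct a sign and a misplaced
logarithm in the original expression of the limit.
\end{abstract}

\section{Introduction}

Diluted spin glasses are much better understood than they were twenty
years ago, and the M\'ezard-Parisi formula has recently been proved
for classes of models whose interactions have a fixed arity
\cite{OA,P26}. At high temperature one can ask for more than a
variational formula: the free energy should be within $O(1/N)$ of its
replica symmetric value. The proofs of such estimates have remained
long, and the purpose of this note is to give a short one for the
diluted perceptron introduced in \cite{MRT}.

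Let $\al\in(0,1)$, let $N$ and $M=\al N$ be positive integers, and let
$0\le\ga\le N$. The Hamiltonian of the model is
\begin{equation}\label{ham}
-H_{N,M}(\si)=\sum_{a\le M}u\Big(\sum_{i\le N}g_{i,a}\,\ga_{i,a}\,\si_i\Big),
\qquad \si\in\{-1,1\}^N .
\end{equation}
Here $u:\R\to\R$ is bounded and measurable, the $g_{i,a}$ are standard
Gaussian, the $\ga_{i,a}$ are Bernoulli with mean $\ga/N$, and all
these variables are independent. We call the index $a$ a
\emph{constraint}, and say that it \emph{contains} the site $i$ if
$\ga_{i,a}=1$. We write $\langle\cdot\rangle$ for the Gibbs average,
and
$$
Z_{N,M}=\sum_\si e^{-H_{N,M}(\si)},\qquad
p_N(\ga)=\frac1N\,\E\log Z_{N,M}.
$$
Put $U=\|u\|_\infty$ and $c=(e^{2U}-1)/2$. Our high temperature
assumption is that $\ga\le\ga_0$, where $\ga_0>0$ satisfies
\begin{equation}\label{hyp}
q:=c\,\al\ga_0^2\,\big(3+2\ga_0+\al\ga_0^2\big)<1 .
\end{equation}
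The main result of \cite{MRT}, Theorem 4.1 there, is a bound
$|p_N(\ga)-F(\ga)|\le K/N$, uniform in $\ga\le\ga_0$. It is stated
under the condition
\begin{equation}\label{old}
4U\al\ga_0^2\,e^{4U}e^{\al\ga_0(e^{4U}-1)}
\big(3+2\ga_0+\al(\ga_0^2+\ga_0^3)e^{4U}\big)<1,
\end{equation}
together with a second condition on $\al\ga_0^6Ue^{2U}$. Since
$c\le Ue^{2U}$, condition (\ref{old}) alone gives $q<1/4$, so we cover
the whole range of that theorem. The function $F$ has to be corrected,
however. As printed in \cite{MRT}, it has the wrong sign in front of
$u(0)$, and a logarithm stands outside averages that should be taken
after it. Remark \ref{rem} shows that both corrections are necessary.

\vspace{0.3cm}

The argument of \cite{MRT} follows Talagrand \cite[Chapter 7]{T03};
see also \cite[Chapter 6]{T11} and \cite{KS}. A first induction, on
antisymmetric functions of several replicas, shows that finitely many
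spins are nearly independent. A second induction finds the law of
their magnetizations. Two other routes have been taken for models of
fixed arity. Panchenko \cite{P13} and Biswas, Chen and Sen \cite{BCS}
work with asymptotic Gibbs measures, which identifies the limit but
gives no rate. Montanari and Shah \cite{MS} compare a ball of radius
$r$ with a tree, under worst-case boundary conditions. This produces
two errors, of the form $e^{-br}$ and $e^{b'r}/N$, and no choice of $r$
makes both of order $1/N$.

From \cite{T03,MRT} we keep the fixed point equation, the removal of
$m$ spins at a time, and the differentiation in $\ga$. What we change
is the quantity carried through the induction: we use the
magnetization of each of the $m$ spins \emph{given the other $m-1$},
in the worst case. This quantity controls the whole joint law of the
spins, and the cavity step contracts it, so no separate decorrelation
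argument is needed. Comparing measures through their one-site
conditional laws is an idea of Dobrushin \cite{D}, and the telescoping
product behind our contraction is of the kind used by Weitz \cite{W}
and by Nair and Tetali \cite{NT}. We also keep the probability $\ga/N$
and the target law fixed while spins are removed, which spares us any
study of how the fixed point depends on $(\al,\ga)$. No result of
\cite{MRT} or \cite{T03} is used. The only outside tools are Banach's
fixed point theorem and the Poisson approximation (\ref{poi}).

\vspace{0.3cm}

The note is organized in the following way.
\begin{itemize}
\item Section \ref{spincor} is deterministic. It bounds the effect of
correlations on the magnetization of an added spin.
\item Section \ref{magn} contains the induction. It gives in particular
$$
\E\sum_{i\le m}|\langle\si_i\rangle-z_i|\le\frac{K_0m^2}{N}
$$
for suitable i.i.d.\ variables $z_i$, where \cite[Theorem 3.5]{MRT}
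has $m^3$.
\item Section \ref{symf} deduces the replica symmetric formula.
\end{itemize}

\section{Spin correlations}\label{spincor}

Let $J$ be a finite set. If $\rho$ is a probability on $\{-1,1\}^J$,
we write $\rho(f)$ for the mean of $f$. For $x\in[-1,1]^J$, let $\nu_x$
be the product measure with $\nu_x(\si_j)=x_j$. We measure the distance
from $\rho$ to $\nu_x$ one site at a time.

\begin{definition}
For $j\in J$, let
$$
\Delta_j(\rho,x)=\max\big|\rho(\si_j\mid\si_l,\ l\ne j)-x_j\big|,
$$
where $\rho(\,\cdot\mid\cdot\,)$ is the conditional expectation and the
maximum runs over the configurations of positive mass.
\end{definition}
Clearly $\Delta_j\le2$ and $\Delta_j(\nu_y,x)=|y_j-x_j|$. Moreover, a
weight that does not involve $\si_j$ cancels from the conditional law
of $\si_j$. Hence
\begin{equation}\label{inv}
\Delta_j(\rho',x)=\Delta_j(\rho,x)\quad
\mbox{if $\rho'\propto w\rho$ and $w>0$ does not depend on $\si_j$.}
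\end{equation}

Let us attach a new spin $\ep$ to the system. Take disjoint subsets
$I_1,\dots,I_\theta$ of $J$ and, for $\ep=\pm1$, functions
$\psi_a^\ep$ of $(\si_j)_{j\in I_a}$ with values in $[e^{-U},e^U]$.
Under the law proportional to $\rho(\si)\prod_a\psi_a^\ep(\si)$, the
mean of $\ep$ is
\begin{equation}\label{phi}
\Phi(\rho)=\tanh\bigg(\frac12\log
\frac{\rho(\prod_a\psi_a^+)}{\rho(\prod_a\psi_a^-)}\bigg).
\end{equation}

\begin{proposition}\label{contr}
For every $\rho$ and every $x$,
$$
|\Phi(\rho)-\Phi(\nu_x)|\le c\sum_{a\le\theta}\sum_{j\in I_a}\Delta_j(\rho,x).
$$
\end{proposition}

We first treat a single factor.

\begin{lemma}\label{one}
If $f$ depends only on $(\si_j)_{j\in I}$, where $I\subset J$, and
takes its values in $[e^{-U},e^U]$, then
$$
|\log\rho(f)-\log\nu_x(f)|\le c\sum_{j\in I}\Delta_j(\rho,x).
$$
\end{lemma}

\noindent{\bf Proof:} Say $I=\{1,\dots,p\}$, and extend $f$ to
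$[-1,1]^p$ by $f(y)=\nu_y(f)$. The extension is affine in each variable
and lies in $[e^{-U},e^U]$, so $|\partial_jf|\le\sinh U$. Changing one
coordinate at a time, we get
$$
f(\si)-f(x)=\sum_{j\le p}(\si_j-x_j)\,
\partial_jf(\si_1,\dots,\si_{j-1},x_j,\dots,x_p).
$$
Condition the $j$-th term on the spins other than $\si_j$. This gives
$|\rho(f)-\nu_x(f)|\le\sinh U\sum_{j\in I}\Delta_j(\rho,x)$. Finally,
the logarithm is $e^U$-Lipschitz on $[e^{-U},e^U]$, and $e^U\sinh U=c$.
\eop

\noindent{\bf Proof of Proposition \ref{contr}:} Let $\rho_a$ be the
probability proportional to $\rho\prod_{b<a}\psi_b^+\prod_{b>a}\psi_b^-$.
Then
$$
\frac{\rho(\prod_a\psi_a^+)}{\rho(\prod_a\psi_a^-)}
=\prod_a\frac{\rho_a(\psi_a^+)}{\rho_a(\psi_a^-)},
\qquad
\frac{\nu_x(\prod_a\psi_a^+)}{\nu_x(\prod_a\psi_a^-)}
=\prod_a\frac{\nu_x(\psi_a^+)}{\nu_x(\psi_a^-)},
$$
by telescoping and by independence respectively. As the sets $I_a$ are
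disjoint, (\ref{inv}) gives $\Delta_j(\rho_a,x)=\Delta_j(\rho,x)$ for
$j\in I_a$. Thus, by Lemma \ref{one},
$$
|\log\rho_a(\psi_a^\pm)-\log\nu_x(\psi_a^\pm)|
\le c\sum_{j\in I_a}\Delta_j(\rho,x).
$$
Sum over $a$ and the two signs, and use that $\tanh$ is $1$-Lipschitz.
\eop

\section{Study of the magnetization}\label{magn}

We begin with the order parameter found in \cite{MRT}. A \emph{shape}
is a list $s=(\theta;\tau_1,\dots,\tau_\theta)$ of nonnegative integers.
Let $\kappa$ be the law on shapes under which $\theta$ is
$\Poi(\al\ga)$ and, given $\theta$, the $\tau_a$ are independent and
$\Poi(\ga)$. Given $s$, take disjoint sets $I_a$ of sizes $\tau_a$, and
define $\Phi$ by (\ref{phi}) with
$$
\psi_a^\ep(\si)=\exp u\Big(\bar g_a\,\ep+\sum_{j\in I_a}\bar g_{j,a}\,\si_j\Big),
$$
the $\bar g$'s being independent standard Gaussian variables. For a
probability $\mu$ on $[-1,1]$, let $T_s(\mu)$ be the law of
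$\Phi(\nu_X)$, where the $X_j$ are i.i.d.\ with law $\mu$ and
independent of the $\bar g$'s. Then $T(\mu)=\sum_s\kappa(s)T_s(\mu)$ is
the map of \cite[Section 3]{MRT}.

\begin{theorem}\label{fix}
If $c\al\ga^2<1$, and in particular if (\ref{hyp}) holds and
$\ga\le\ga_0$, then $T$ has a unique fixed point $\mu_{\al,\ga}$.
\end{theorem}

\noindent{\bf Proof:} Let $(X_j,Y_j)$ be independent copies of a
coupling of $\mu$ and $\mu'$. By Proposition \ref{contr},
$|\Phi(\nu_Y)-\Phi(\nu_X)|\le c\sum_j|Y_j-X_j|$, and under $\kappa$ this
sum has $\al\ga^2$ terms on average. So $T$ is $c\al\ga^2$-Lipschitz
for the Monge-Kantorovich distance $\inf\E|X-Y|$, which is a complete
metric on the probabilities on $[-1,1]$.
\eop

For the rest of the section, $N$, $M$ and $\ga$ are fixed and
$\mu=\mu_{\al,\ga}$. For $0\le n\le N$ and $0\le k\le M$, the
\emph{$(n,k)$-system} is obtained by restricting the sums in
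(\ref{ham}) to $i\le n$ and $a\le k$. Its Bernoulli variables still
have mean $\ga/N$, and its law is invariant under permutations of the
sites. Let $\rho_{n,k,m}$ be the marginal of its Gibbs measure on the
first $m$ spins, and let
$$
t=(N-n)+(M-k)
$$
be the number of missing sites and constraints. We enlarge the
probability space whenever auxiliary randomness is needed.

\begin{theorem}\label{main}
Assume (\ref{hyp}) and $\ga\le\ga_0$, and set
$K_0=2(1+\ga_0)^4/(1-q)$. For all $0\le m\le n\le N$ and $0\le k\le M$,
one can couple $\rho_{n,k,m}$ with a vector $z$ of law
$\mu^{\otimes m}$ so that
\begin{equation}\label{est}
\E\sum_{i\le m}\Delta_i(\rho_{n,k,m},z)\le K_0\,\frac{m(m+t)}{N}.
\end{equation}
\end{theorem}

This contains both the convergence of the magnetizations and the
decorrelation of the spins.

\begin{corollary}
Under the same assumptions, the system (\ref{ham}) satisfies
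$$
\E\sum_{i\le m}|\langle\si_i\rangle-z_i|\le\frac{K_0m^2}{N},
\qquad
\E\big|\langle\si_1\si_2\rangle-\langle\si_1\rangle\langle\si_2\rangle\big|
\le\frac{4K_0}{N}.
$$
\end{corollary}

\noindent{\bf Proof:} Use (\ref{est}) with $t=0$. Averaging the
conditional magnetization gives $|\langle\si_i\rangle-z_i|\le\Delta_i$.
For $m=2$, the covariance equals
$\langle(\si_1-z_1)(\si_2-\langle\si_2\rangle)\rangle$, and conditioning
on $\si_2$ bounds its absolute value by $\Delta_1$.
\eop

To prove Theorem \ref{main} we will remove the sites $1,\dots,m$, which
we call \emph{roots}, and all the constraints that contain one of them.
For $i\le m$ and $a\le k$, set
$$
A_i=\{a\le k;\ \ga_{i,a}=1\},\qquad A=\bigcup_{i\le m}A_i,\qquad
I_a=\{m<j\le n;\ \ga_{j,a}=1\}.
$$
The shape of a set $B$ of constraints is $(|B|;(|I_a|)_{a\in B})$, with
$B$ listed in increasing order. A root $i$ is \emph{isolated} if each
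$a\in A_i$ contains no other root and satisfies $I_a\cap I_b=\emptyset$
for all $b\in A\setminus\{a\}$.

Let $d_{TV}$ be the total variation distance, that is, the least
probability of disagreement in a coupling. Recall that
$d_{TV}(\Bin(r,p),\Poi(rp))\le rp^2$ (see \cite{LC}) and that
$d_{TV}(\Poi(\lambda),\Poi(\lambda'))\le|\lambda-\lambda'|$. Therefore
\begin{equation}\label{poi}
d_{TV}\Big(\Bin\big(r,\tfrac\ga N\big),\Poi\big(\tfrac{r'\ga}N\big)\Big)
\le\frac{\ga^2+\ga(r'-r)}{N},\qquad 0\le r\le r'\le N .
\end{equation}

\begin{lemma}\label{graph}
From the sets $(A_i)_{i\le m}$, $(I_a)_{a\in A}$ and independent
auxiliary randomness, one can construct i.i.d.\ shapes $s_1,\dots,s_m$
of law $\kappa$ with the following property. Call a root $i$ good if it
is isolated and $A_i$ has shape $s_i$. Then, for each $i\le m$,
$$
P(i\mbox{ is not good})\le(1+\ga)^4\,\frac{m+t}{N}.
$$
\end{lemma}

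\noindent{\bf Proof:} If $i$ is not isolated, then either
$\ga_{i,a}\ga_{l,a}=1$ for some $a$ and some root $l\ne i$, or
$\ga_{i,a}\ga_{j,a}\ga_{j,b}\ga_{l,b}=1$ for some $a\ne b$, $j>m$ and
$l\le m$. The probability of this is at most
\begin{equation}\label{b1}
Mm\Big(\frac\ga N\Big)^2+M^2Nm\Big(\frac\ga N\Big)^4
\le\frac{m(\ga^2+\ga^4)}{N}.
\end{equation}

Let $s_i'$ be the shape of $A_i\setminus\bigcup_{l<i}A_l$. This set is
$A_i$ when $i$ is isolated. The number $r_i=|\bigcup_{l<i}A_l|$ is a
function of $s_1',\dots,s_{i-1}'$, and $\E r_i\le m\ga$. Given these
earlier shapes, the first entry of $s_i'$ is $\Bin(k-r_i,\ga/N)$, and
its other entries are independent $\Bin(n-m,\ga/N)$ variables. For
$i=1,\dots,m$ in turn, use fresh randomness to couple this conditional
law optimally with $\kappa$, and call $s_i$ the resulting shape. Each
$s_i$ has law $\kappa$ given the previous steps, so the $s_i$ are
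i.i.d. To estimate the error, apply (\ref{poi}) to the first entry and
then to each of the others, of which there are $\al\ga\le\ga$ on
average under $\kappa$:
\begin{equation}\label{b2}
P(s_i\ne s_i')\le\frac{\ga^2+\ga(t+m\ga)}{N}
+\ga\,\frac{\ga^2+\ga(t+m)}{N}.
\end{equation}
The bounds (\ref{b1}) and (\ref{b2}) add up to at most
$(1+\ga)^4(m+t)/N$.
\eop

\noindent{\bf Proof of Theorem \ref{main}:} We use induction on $n$,
for all $k$ and $m$ at once. The case $m=0$, which includes $n=0$, is
trivial. Let $m\ge1$, and put
$$
J=\bigcup_{a\in A}I_a,\qquad L=|J|,\qquad R=|A|.
$$
Let $\cf$ be the $\si$-field generated by $(A_i)_{i\le m}$,
$(I_a)_{a\in A}$ and the shapes $s_i$ of Lemma \ref{graph}. It
determines which roots are good.

\medskip
\noindent{\it Step 1: Construction of $z$.} Given $\cf$, the sites
$j>m$ and the constraints $a\notin A$ form an $(n-m,k-R)$-system,
independent of the Gaussian weights of the constraints in $A$. Let
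$\rho^-$ be the marginal of its Gibbs measure on $J$. We apply the
induction hypothesis conditionally on $\cf$. It provides
$X=(X_j)_{j\in J}$, with conditional law $\mu^{\otimes J}$, such that
\begin{equation}\label{ind}
\E\Big[\sum_{j\in J}\Delta_j(\rho^-,X)\,\Big|\,\cf\Big]
\le K_0\,\frac{L(L+R+m+t)}{N}.
\end{equation}
We draw $X$ from $\cf$, $\rho^-$ and fresh randomness, so that it is
also conditionally independent of the Gaussian weights in $A$.

Write $\psi_a=\exp u(\sum_{l\le n}g_{l,a}\ga_{l,a}\si_l)$. If $i$ is
good, the factors $\psi_a$, $a\in A_i$, depend only on $\ep=\si_i$ and
on the spins in the disjoint sets $I_a$. They define a map $\Phi_i$ as
in (\ref{phi}), and we set $z_i=\Phi_i(\nu_X)$. If $i$ is not good, we
draw $z_i$ from $T_{s_i}(\mu)$ with fresh randomness. Different good
roots use different Gaussian weights and different coordinates of $X$.
Hence, given $\cf$, the $z_i$ are independent with laws $T_{s_i}(\mu)$.
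Since the $s_i$ are i.i.d.\ with law $\kappa$, the $z_i$ are i.i.d.\
with law $T(\mu)=\mu$.

\medskip
\noindent{\it Step 2: Contraction.} In the $(n,k)$-system, the joint
law of the spins at the roots and in $J$ is proportional to
$\rho^-\prod_{a\in A}\psi_a$. Let $i$ be good, and fix the spins at the
other roots. The conditional mean of $\si_i$ is then $\Phi_i(\rho')$,
where $\rho'$ is the probability on $\{-1,1\}^J$ given by
$$
\rho'\propto\rho^-\prod_{b\in A\setminus A_i}\psi_b .
$$
Because $i$ is isolated, this product involves no spin of
$J_i=\bigcup_{a\in A_i}I_a$. By (\ref{inv}),
$\Delta_j(\rho',X)=\Delta_j(\rho^-,X)$ for $j\in J_i$, whatever values
were fixed at the other roots. Proposition \ref{contr} now yields
$$
\Delta_i(\rho_{n,k,m},z)\le c\sum_{j\in J_i}\Delta_j(\rho^-,X).
$$
The sets $J_i$ of the good roots are disjoint, and $\Delta_i\le2$ for
the remaining roots. By (\ref{ind}) and Lemma \ref{graph},
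\begin{equation}\label{rec}
\E\sum_{i\le m}\Delta_i(\rho_{n,k,m},z)
\le\frac{cK_0}{N}\,\E\big[L(L+R+m+t)\big]+2(1+\ga_0)^4\,\frac{m(m+t)}{N}.
\end{equation}

\medskip
\noindent{\it Step 3: Moments.} The variable $R$ is binomial with mean
at most $m\al\ga$. Given $R$, the variable $L$ is binomial with mean at
most $\ga R$. A binomial variable of mean $y$ has second moment at most
$y+y^2$. Thus $\E L\le m\al\ga^2$, and
$$
\E[L(L+R)]\le\ga\,\E R+\ga(1+\ga)\,\E R^2
\le m^2\al\ga^2\,(2+2\ga+\al\ga^2).
$$
It follows that $c\,\E[L(L+R+m+t)]\le q\,m(m+t)$. As
$qK_0+2(1+\ga_0)^4=K_0$, inequality (\ref{rec}) gives (\ref{est}).
\eop

\section{Replica symmetric formula}\label{symf}

Let $z_1,z_2,\dots$ have law $\mu_{\al,\ga}$ and let $g_1,g_2,\dots$ be
standard Gaussian, all independent. For $p\ge0$, put
$$
f_p(\si)=\exp u\Big(\sum_{i\le p}g_i\si_i\Big),\qquad
V_p=\nu_{(z_1,\dots,z_p)}(f_p),
$$
and define
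\begin{equation}\label{G}
G(\ga)=\al\sum_{p\ge0}e^{-\ga}\frac{\ga^p}{p!}\,
\E\log\frac{V_{p+1}}{V_p}.
\end{equation}

\begin{theorem}\label{rs}
Assume (\ref{hyp}). Then $G$ is continuous on $[0,\ga_0]$. Let $F$ be
given by $F'=G$ and $F(0)=\log2+\al u(0)$. There is a constant $K$,
depending only on $\al$, $\ga_0$ and $U$, such that for every $N$ and
every $\ga\le\min(\ga_0,N)$,
$$
|p_N(\ga)-F(\ga)|\le\frac KN .
$$
\end{theorem}

Since $p_N$ is a polynomial in $\ga$, the next proposition shows that
$G$ is a uniform limit of polynomials on $[0,\ga_0]$, hence continuous.
As $p_N(0)=\log2+\al u(0)$, the theorem then follows by integration,
with $K=\ga_0K_1$.

\begin{proposition}\label{der}
Under (\ref{hyp}), there is a constant $K_1=K_1(\al,\ga_0,U)$ such that
$|p_N'(\ga)-G(\ga)|\le K_1/N$ for all $\ga\le\min(\ga_0,N)$.
\end{proposition}

\noindent{\bf Proof:} Set $v_p=\E\log V_p$ and, for $p\le N$,
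$v_{N,p}=\E\log\rho_{N,M-1,p}(f_p)$, where the $g_i$ are independent of
the $(N,M-1)$-system.

\medskip
\noindent{\it Step 1: An exact formula for $p_N'$.} If each of the $NM$
variables $\ga_{i,a}$ is given its own mean, then $\E\log Z_{N,M}$ is
affine in each of these means. By the chain rule and symmetry,
$$
p_N'(\ga)=\al\,\E\Big[\log Z_{N,M}\big|_{\ga_{N,M}=1}
-\log Z_{N,M}\big|_{\ga_{N,M}=0}\Big].
$$
When the last constraint contains a prescribed set of $p$ sites, the
mean of $\log(Z_{N,M}/Z_{N,M-1})$ is $v_{N,p}$. Hence
$$
p_N'(\ga)=\al\,\E\,[v_{N,B+1}-v_{N,B}],\qquad
B=\sum_{i<N}\ga_{i,M}\sim\Bin\big(N-1,\tfrac\ga N\big).
$$

\noindent{\it Step 2: Comparison with $G$.} Apply Theorem \ref{main} to
the $(N,M-1)$-system, for which $t=1$, taking the coupling independent
of the $g_i$. Together with Lemma \ref{one}, it gives
$|v_{N,p}-v_p|\le cK_0\,p(p+1)/N$. Therefore
$$
\big|p_N'(\ga)-\al\,\E[v_{B+1}-v_B]\big|
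\le\frac{2\al cK_0}{N}\,\E(B+1)^2
\le\frac{2\al cK_0\,(1+3\ga+\ga^2)}{N}.
$$
Replacing $B$ by a $\Poi(\ga)$ variable turns $\al\,\E[v_{B+1}-v_B]$
into $G(\ga)$. Since $|v_{p+1}-v_p|\le2U$, inequality (\ref{poi}) shows
that this costs at most $4\al U(\ga^2+\ga)/N$.
\eop

\begin{remark}\label{rem}
{\rm
In \cite[Theorem 4.1]{MRT}, the limit is printed as the function
$\tilde F$ with $\tilde F(0)=\log2-\al u(0)$ and
$$
\tilde F'(\ga)=\al\log\bigg(\sum_{p\ge0}e^{-\ga}\frac{\ga^p}{p!}\,
\E\frac{\bar V_{p+1}}{\bar V_p}\bigg),
$$
where $\bar V_p$ is the average of $V_p$ over $z_1,\dots,z_p$. The
value of $p_N(0)$ shows that the sign must be changed.

To see that the logarithm must be moved as well, take
$u(x)=\beta\sin^2x$, with $\beta>0$ small enough for the hypotheses of
\cite{MRT} to hold. A constraint containing no site contributes $0$ to
(\ref{ham}). A constraint $a$ containing a single site $i$ contributes
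$u(g_{i,a})$, whatever $\si$ is. A given constraint contains exactly
one site with probability $\ga+O(\ga^2)$, and more than one with
probability at most $\ga^2/2$. So, uniformly in $N$, as $\ga\to0$,
$$
p_N(\ga)=\log2+\al\ga\,\E u(g_1)+O(\ga^2).
$$
On the other hand $\bar V_0=1$ and $\bar V_1=e^{u(g_1)}$, whence
$$
\tilde F(\ga)=\log2+\al\ga\log\E e^{u(g_1)}+o(\ga).
$$
Jensen's inequality is strict here, so $p_N(\ga)$ does not converge to
$\tilde F(\ga)$ when $\ga>0$ is small. The discrepancy enters at the
end of \cite{MRT}. Step 1 of the proof of Proposition 4.2 there
approximates $p_N'$ by a quantity of the form $\al\,\E\log\Psi$, whose
limit is (\ref{G}), while Step 2 evaluates $\E\Psi$.
}
\end{remark}

\end{document}
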